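# Optimal community recovery near criticality for Hawkes networks with interaction heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maximum likelihood in the community heterogeneous Hawkes independent pairs (CHHIP) model has a consistency theorem for fixed triggering ratios below one. We determine the best error rate that can hold uniformly over these ratios. The network has a fixed size, starts empty and has a known common decay rate, and its background rates range over a compact set. The minimax probability of misidentifying the communities by time $T$ is then $T^{-\kappa+o(1)}$ for an explicit $\kappa$. Maximum likelihood attains this rate with unknown popularities and unknown blockwise triggering ratios. For a known common ratio tending to one, we also obtain the whole transition from exponential to polynomial error. When background rates are small relative to the decay rate, $\kappa$ is approximately a Hamming distance. For generic networks with $N$ nodes and $K$ communities of size at least four, the smallest such distance is $N-K-1$. Finally, no method based on accumulated counts is consistent when the common ratio is below one by $O(1/T)$.

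*Key words and phrases:* Chernoff information; Community structure; Dynamic network; Hawkes process; Minimax lower bound.

## 1. Introduction

Block models for timestamped interactions describe both who interacts and when. The CHHIP model of Shi and Dai combines the popularity-adjusted block model (PABM) of Sengupta and Chen (2018) with an independent Hawkes process on each dyad. Their theorem concerns consistency as the duration $T$ grows, with the network and all parameters fixed. It gives no rate, and it requires every triggering ratio to be below one.

For static networks, optimal error rates are governed by Rényi and Chernoff divergences. See Zhang and Zhou (2016) for the stochastic block model and Dreveton et al. (2025) for the PABM. For Hawkes block models, Arastuie et al. (2020) and Zhao et al. (2025) give upper bounds for spectral clustering of event counts in stable systems. Linkerhägner et al. (2026) study the observation time needed to recover a sparse, weakly interacting Hawkes network.

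Inference changes as the triggering ratio approaches one, where the intensity has a square-root diffusion limit (Jaisson and Rosenbaum (2015)). The difficulty of estimating immigration in critical branching models goes back to Wei and Winnicki (1990) and Overbeck (1998). Herrera-Marín (2026) proves consistency for the background rate of nearly unstable heavy-tailed Hawkes processes, and notes a Feller-type threshold for the Fisher information under light tails. Kammerer and Stummer (2020) bound Hellinger integrals for Poisson branching processes with immigration. For diffusions, square-root exponents like ours appear in Yor and Zani (2001) and Zhao and Liu (2011), and the diffusion calculation suggested our test functions. These works do not give a minimax error rate for community labels.

This paper asks how much the CHHIP consistency theorem can be strengthened over its range of triggering ratios. Large ratios occur in practice: the e-mail data of Shi and Dai give estimates up to 0.87 under CHHIP and up to 0.97 under competing models. Such networks produce many events. However, popularities enter only through the background rate, which is hidden while a burst lasts.

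We make three contributions, all for a fixed network with a known common decay rate. First, we find the exact minimax exponent of the error probability. The uniform rate is only polynomial, and maximum likelihood attains it. Second, we show that for small background rates the exponent essentially counts the dyads on which two models differ, whatever the size of the differences. We compute the minimal count for generic popularities. Third, we show that the accumulated matrix, from which the CHHIP algorithm is initialized, cannot support uniformly consistent recovery.

Section 2 reviews the model, and Section 3 defines the exponent and the estimator. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplement.

## 2. Background

### 2.1 Notations

There are $N$ nodes and $K\ge2$ nonempty communities. Node $i$ has membership $c_i$, and membership vectors that differ by a permutation of labels are identified. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The positive constants $C$ and $\gamma$ may change between lines and never depend on $T$.

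### 2.2 Hawkes process

For event times $t_n>0$, let $X_t=\sum_{t_n\le t}e^{-\beta(t-t_n)}$. A Hawkes process with background rate $u$, jump size $a$ and decay rate $\beta$ has intensity $u+aX_{t-}$. Its log-likelihood on $[0,T]$,
$$\ell(u,a)=\sum_n\log(u+aX_{t_n-})-\int_0^T(u+aX_t)\,dt, \tag{2.1}$$
is concave in $(u,a)$. The triggering ratio is $a/\beta$, and the process is *critical* when this ratio is one.

In the immigration–birth representation (Hawkes and Oakes (1974)), immigrants arrive at rate $u$ and start independent families. Every event has a Poisson number of children with mean $a/\beta$.

### 2.3 CHHIP model

The dyads $i>j$ carry independent Hawkes processes with jump sizes $\alpha_{c_ic_j}$, decay rates $\beta_{c_ic_j}$ and background rates
$$\mu_{ij}=\lambda_{ic_j}\lambda_{jc_i},\qquad \lambda_{ik}>0.$$
We call $(c,\mu)$ a *design*. The usual normalization of the popularities $\lambda$ does not restrict $\mu$, so we omit it.

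## 3. Error exponent

### 3.1 Definition

Let all decay rates equal $\beta$. For rates $u\ne u'$, put $\nu=u/\beta-1/2$ and $\nu'=u'/\beta-1/2$. For $0<s<1$, define
$$\rho_s(u,u')=\sqrt{(1-s)\nu^2+s\nu'^2}-\{(1-s)\nu+s\nu'\}. \tag{3.1}$$
Set $\rho_s(u,u)=0$. Off the diagonal, $\rho_s$ is positive and continuous. It jumps at the diagonal when $u<\beta/2$.

For two background matrices, and for a set $\Xi$ of designs, let
$$\kappa(\mu,\mu')=\sup_{0<s<1}\sum_{i>j}\rho_s(\mu_{ij},\mu'_{ij}),$$
$$\kappa(\Xi)=\inf\{\kappa(\mu,\mu'):(c,\mu),(c',\mu')\in\Xi,\ c\ne c'\}.$$

### 3.2 Estimation procedure

The maximum likelihood estimator (MLE) $\hat c$ is the membership part of a global maximizer of the sum of (2.1) over dyads. The design ranges over $\Xi$, and the range of the jump sizes is specified in each theorem. Ties are broken arbitrarily.

## 4. Theoretical analysis

### 4.1 Optimal rate of community recovery

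**Assumption 1.** $N$ and $K$ are fixed. The set $\Xi$ is a fixed compact set of designs with positive rates, and it contains at least two different partitions.

**Assumption 2.** All dyads start empty at time zero and have the same known decay rate $\beta$.

By compactness, $\kappa(\Xi)>0$ exactly when designs in $\Xi$ with different partitions have different background matrices. Knowing $\beta$ can only help an estimator, so our lower bounds also hold when the decay rates are unknown.

**Theorem 1.** *Fix $0<\alpha_0<\beta$, and let $\mathcal B$ be the set of symmetric $K\times K$ matrices with entries in $[\alpha_0,\beta)$. Under Assumptions 1–2, as $T\to\infty$,*
$$\inf_{\tilde c}\ \sup_{(c,\mu)\in\Xi,\ \alpha\in\mathcal B}P(\tilde c\ne c)=T^{-\kappa(\Xi)+o(1)},$$
*where the infimum is over all estimators. The MLE with $\alpha$ ranging over the closure of $\mathcal B$ attains this rate.*

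At a fixed ratio below one, two different background rates can be distinguished with exponentially small error (Lemma 2). Theorem 1 shows that no exponential bound holds uniformly. The next result describes the transition.

**Theorem 2.** *Under Assumptions 1–2, let all jump sizes equal a known $\alpha=\alpha_T$, where $\alpha_T\to\beta$ at any speed and from either side. Put*
$$\tau=\log\Big(\beta\int_0^Te^{(\beta-\alpha)t}dt\Big).$$
*Then, as $T\to\infty$,*
$$\inf_{\tilde c}\ \sup_{(c,\mu)\in\Xi}P(\tilde c\ne c)=\exp[-\{\kappa(\Xi)+o(1)\}\tau].$$
*The MLE with $\alpha$ held fixed attains this rate. When $\alpha>\beta$, it is computed from the data up to time $\min\{T,(\alpha-\beta)^{-1}\}$.*

Thus $\tau$ is the effective duration of the record.

| Regime | Effective duration |
|---|---|
| $(\beta-\alpha)T/\log T\to\infty$ | $\tau\sim(\beta-\alpha)T$ |
| $(\beta-\alpha)T$ bounded | $\tau\sim\log T$ |
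| $(\alpha-\beta)T\to\infty$ | $\tau\sim\log\{1/(\alpha-\beta)\}$ |

In the last regime, longer observation does not improve the exponent.

### 4.2 Value of the exponent

Call a design *generic* if, whenever $c_i\ne c_{i'}$, the ratios $\mu_{ij}/\mu_{i'j}$ for $j\notin\{i,i'\}$ are pairwise distinct. This is a strong form of the detectability condition of Sengupta and Chen (2018). It holds for almost every $\lambda$, because $\lambda_{jc_i}$ appears only in the $j$th ratio. Let $d(\mu,\mu')$ be the number of dyads on which $\mu$ and $\mu'$ differ.

**Theorem 3.** *Consider designs whose background rates are at most $M<\beta/2$.*

*(a) Any two of them satisfy $(1-2M/\beta)\,d(\mu,\mu')\le\kappa(\mu,\mu')\le d(\mu,\mu')$.*

*(b) If $(c,\mu)$ is generic and each of its communities has at least four nodes, then $d(\mu,\mu')\ge N-K-1$ for every design $(c',\mu')$ with $c'\ne c$.*

*(c) Let $(c,\mu)$ be any design. Obtain $c'$ by moving one node, not alone in its community, to another community. There is a design $(c',\mu')$ with $\mu'\le\mu$ entrywise and $d(\mu,\mu')\le N-K-1$. For almost every $\lambda$, both designs are generic.*

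Suppose that $\Xi$ consists of generic designs with rates at most $M<\beta/2$ and communities of size at least four, and that it contains a pair from (c). Then
$$(1-2M/\beta)(N-K-1)\le\kappa(\Xi)\le N-K-1.$$
No estimator has uniform error below $T^{-(N-K-1)-o(1)}$, however strongly the popularities separate the communities. The exponent of the MLE approaches this limit as $M/\beta\to0$. If all communities have more than $K$ nodes, both designs in (c) also satisfy the linear independence assumption of Shi and Dai for almost every $\lambda$.

Informally, a critical family survives until $T$ with probability of order $1/T$ and then masks a small background rate. Each informative dyad therefore contributes about one factor $1/T$. A misplaced node has $N-1$ dyads, and its $K$ free popularities can fit $K$ of them exactly.

### 4.3 Recovery from the accumulated matrix

**Theorem 4.** *Fix two designs with $c\ne c'$ and a constant $B>0$. Under Assumption 2, let all jump sizes equal $\alpha$, where $0\le(\beta-\alpha)T\le B$. There is $\gamma>0$ such that, for all large $T$, every estimator depending only on the numbers of events on the dyads satisfies*
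$$P_{c,\mu}(\tilde c\ne c)+P_{c',\mu'}(\tilde c\ne c')\ge\gamma.$$

This covers spectral and sparse subspace clustering of the accumulated matrix. In the same regime, the MLE is consistent whenever $\kappa(\Xi)>0$.

## 5. Discussion

Under Assumptions 1–2, the CHHIP consistency theorem can be made uniform over triggering ratios up to one whenever $\kappa(\Xi)>0$, and $T^{-\kappa(\Xi)+o(1)}$ is the best such rate. Achieving it requires the timestamps.

Our upper bounds concern the global MLE with a known common decay rate. We have not shown that the exponent remains attainable with unknown decay rates, or that the EM algorithm attains it. Growing networks and the lower-order factors in the error are also left open.

## Supplement

We measure time in units of $1/\beta$, so that $\beta=1$.

### S1. Hellinger integrals on one dyad

Let $P$ and $P'$ be the laws on $[0,T]$ with parameters $(u,a)$ and $(u',a')$. Fix $0<s<1$, and let $H_s(T)=\int dP^{1-s}dP'^s$. Define
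$$\bar u=(1-s)u+su',\quad \bar a=(1-s)a+sa',\quad \varepsilon=1-\bar a,\quad r=\max(|1-a|,|1-a'|),$$
$$\Phi(y,z)=(1-s)y+sz-y^{1-s}z^s,\qquad V(x)=\Phi(u+ax,u'+a'x)\ge0.$$

Run the Hawkes process with parameters $(\bar u,\bar a)$ from $X_0=x$, and put
$$W_t=\prod_{t_n\le t}\Big\{1-\frac{V(X_{t_n-})}{\bar u+\bar aX_{t_n-}}\Big\}\in(0,1],\qquad \mathcal P_tf(x)=E_x\{W_tf(X_t)\}.$$
By (2.1), $H_s(T)=\mathcal P_T1(0)$. In particular, $H_s$ is nonincreasing in $T$. With $\nabla f(x)=f(x+1)-f(x)$, the semigroup $\mathcal P_t$ has generator
$$\mathcal Af=\mathcal Lf-Vf(x+1),\qquad \mathcal Lf=-xf'+(\bar u+\bar ax)\nabla f.$$

For nonnegative, locally Lipschitz $f_t(x)$,
$$(\mathcal A-\partial_t)f_t\le k(t)f_t\quad\Longrightarrow\quad \mathcal P_Tf_0\le e^{\int_0^Tk}f_T. \tag{S1}$$
Indeed, $W_tf_{T-t}(X_t)\exp(\int_0^{T-t}k)$ is a nonnegative local supermartingale. For bounded $f$, the implication also holds with both inequalities reversed. One positive value of $x$ may be excepted, since $X$ spends no time there.

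**Lemma 1.** *Fix positive $u_0\ne u_0'$ and $0<p<\rho_s(u_0,u_0')<p'$. Let $\tau=\log\int_0^Te^{\varepsilon t}dt$. For $(u,u',a,a')$ in a neighborhood of $(u_0,u_0',1,1)$ and $T\ge C$,*
$$H_s(T)\le C\exp\{-p\tau+CT(\varepsilon_-+|a-a'|)\}.$$
*If also $a=a'$, then $H_s(T)\ge\gamma e^{-p'\tau}$.*

*Proof.* All estimates below are uniform in a small neighborhood.

*Step 1: the critical generator.* Let $V_0$ and $\mathcal A_0$ denote $V$ and $\mathcal A$ at $a=a'=1$, and let $v=s(1-s)(u-u')^2$. Positivity and Taylor expansion give
$$V_0(x)=\frac{v}{2x}+O(x^{-2})\ \ (x\to\infty),\qquad V_0\asymp\frac1{1+x},\qquad |V_0'|\le\frac{C}{(1+x)^2}.$$
The function $\Phi$ is convex in $z$, and $\partial_z\Phi(u+ax,u'+ax)=O\{1/(1+x)\}$. Hence
$$V(x)\ge V_0(ax)-C|a-a'|,\qquad |V_0(ax)-V_0(x)|\le\frac{Cr}{1+x}. \tag{S2}$$
When $a=a'$, we have $V(x)=V_0(ax)$.

For $h=x^b$ or $h=(1+x)^b$ with $b>0$, as $x\to\infty$,
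$$\mathcal A_0h=\tfrac12x^{b-1}\{b^2+(2\bar u-1)b-v+O(1/x)\}. \tag{S3}$$
The quadratic in $b$ has one negative root, and its positive root is $\rho_s(u,u')$.

*Step 2: test functions.* Let $q_t>0$ solve $\dot q=\bar aw-q$, where $w=1-e^{-q}$. For $f_t=h(x)e^{-q_tx}$, direct calculation gives
$$\begin{aligned}e^{qx}(\mathcal A-\partial_t)f={}&\mathcal A_0h-\varepsilon x\nabla h-w\{\bar ax\nabla h+\bar uh(x+1)\}\\&+\{V_0-(1-w)V\}h(x+1).\end{aligned} \tag{S4}$$
Put $\sigma=\int_0^Te^{-\varepsilon t}dt$, so that $\tau=\varepsilon T+\log\sigma$. Solving the differential inequalities $-\varepsilon q-\bar aq^2/2\le\dot q\le-\varepsilon q$ yields
$$2\log(1+\bar aq_0\sigma/2)\le\bar a\int_0^Tq_t\,dt\le\bar aq_0\sigma. \tag{S5}$$
We will fix a small $q_*\le1/2$ and then take $r$ so small that $\bar a(1-e^{-q_*})\le q_*$. Then $q_0\le q_*$ implies $q_t\le q_*$ for all $t$.

*Step 3: upper bound.* Choose $p<b<\rho_s(u_0,u_0')$ and $h=A+(1+x)^b$. By (S3) and $\mathcal A_01=-V_0$, a large $A$ gives $\mathcal A_0h\le-\gamma h/(1+x)$ for all $x\ge0$. Also,
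$$p-\frac C{1+x}\le \frac{x\nabla h}h\le C,\qquad h(x+1)\le Ch.$$
By (S2), the right side of (S4), divided by $h$, is at most
$$\frac{-\gamma+C(r+q)}{1+x}-p\varepsilon-p\bar aw+C(\varepsilon_-+|a-a'|).$$
The first term is negative for small $q_*$ and $r$, and $w\ge3q/4$. Thus (S1) and (S5) give, for $q_0\le q_*$,
$$\mathcal P_Tf_0(0)\le Ce^{-p\varepsilon T+CT(\varepsilon_-+|a-a'|)}(1+q_0\sigma/4)^{-3p/2}.$$
Since $h\ge(1+x)^p$, we have $1\le C\int_0^{q_*}q_0^{p-1}h(x)e^{-q_0x}dq_0$ for every $x$. Apply $\mathcal P_T$ to this inequality and use
$$\int_0^\infty q^{p-1}(1+q\sigma/4)^{-3p/2}dq=C\sigma^{-p}.$$
The upper bound follows.

*Step 4: lower bound.* Let $a=a'$. Choose $\rho_s(u_0,u_0')<b<p'$ and $h=(x^b-R^b)_+$. For a large fixed $R$ and all $x>R$, (S3) gives
$$\mathcal A_0h=\mathcal A_0x^b+R^bV_0\ge\gamma x^{b-1}.$$
On the same range,
$$bh-Cx^{b-1}\le x\nabla h\le p'h+Cx^{b-1},\qquad h(x+1)\le C(h+x^{b-1}).$$
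So (S4) is at least
$$\{\gamma-C(r+q)\}x^{b-1}-\{b\varepsilon+(p'-b)\varepsilon_++Cq\}h,$$
and the first term is positive for small $q_*$ and $r$. For $x<R$, we have $f=0$ and $(\mathcal A-\partial_t)f\ge0$.

Take $q_0=1/\sigma$, which is at most $q_*$ for large $T$ and small $r$. Then $f_0\le C\sigma^b$ and $\int_0^Tq_t\,dt\le1$. The reverse form of (S1), together with $\varepsilon_+T\le\tau+1$, gives
$$\mathcal P_T1(x)\ge\gamma e^{-p'\tau}h(x)e^{-x}.$$

Finally, $H_s(T)\ge H_s(T+1)=\mathcal P_1\mathcal P_T1(0)$. Paths with exactly $n=\lceil3(R+1)\rceil$ events in $[0,1]$ end with $X_1\in[R+1,n]$. Their total weight under $\mathcal P_1$ is at least $\min(u,u')^ne^{-\bar u-2n}/n!$. This proves the lower bound. ∎

In particular, for fixed $u,u'$, if $a=a'\to1$ and $T\to\infty$, then
$$\tau^{-1}\log H_s(T)\to-\rho_s(u,u'). \tag{S6}$$
When $\varepsilon_-T>1$, apply the upper bound at the shorter horizon $1/\varepsilon_-$, which changes $\tau$ by less than one. The case $u=u'$ is trivial.

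**Lemma 2.** *Let $u,u'\in[m,M]\subset(0,\infty)$, $a,a'\in(0,1]$ and $r>0$. With constants depending only on $s,m,M$,*
$$H_s(T)\le C\exp[-\gamma T\{r(u-u')^2+(a-a')^2/r\}].$$

*Proof.* Put $y=rx$ and $\omega=(u-u')^2+(a-a')^2/r^2\le C$. We may assume $\omega>0$. The two intensities differ by $\sqrt\omega(\theta_1+\theta_2y)$, where $\theta_1^2+\theta_2^2=1$, and both are at most $C(1+y)/r$. Since $\Phi(z,z')\ge\gamma(z-z')^2/\max(z,z')$,
$$V\ge\gamma\omega r\,\frac{(\theta_1+\theta_2y)^2}{1+y}. \tag{S7}$$

Let $y_0=\min(m/12,1/4)$ and $Z=\{y\ge0:|\theta_1+\theta_2y|\le y_0/4\}$. If $|\theta_1|\le3y_0/2$, then $|\theta_2|>0.9$ and $Z\subset[0,2y_0]$. Otherwise $Z\subset[y_0,\infty)$.

Put $s_0=\min(s,1-s)$ and $L=(2M+1)/y_0$. We have $s_0r\le\varepsilon\le r$ and
$$\mathcal Le^{-qx}=e^{-qx}\{qx-(\bar u+\bar ax)(1-e^{-q})\}.$$
The bounds $q-q^2/2\le1-e^{-q}\le2q/(2+q)$ therefore give
$$r^{-1}\mathcal Ly\le M-s_0y,\qquad r^{-1}\mathcal Le^{-y}\le\tfrac12e^{-y}(3y-m),$$
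$$r^{-1}\mathcal L(1-e^{-Ly})\le\frac{L}{2+Lr}e^{-Ly}(2M-Ly).$$

Take $\varphi=y+Be^{-y}$ in the first case and $\varphi=y+B(1-e^{-Ly})$ in the second. For a large constant $B$, the function $r^{-1}\mathcal L\varphi$ is at most $-1-s_0y/2$ on $Z$, and at most $C-s_0y$ everywhere.

Let $h=A+\omega\varphi$ with $A\ge1$, so that $\mathcal Ah\le\omega\mathcal L\varphi-AV$. Use (S7) on the bounded range of $y\notin Z$ where $C-s_0y>-1-s_0y/2$. For large $A$ we obtain, everywhere,
$$\mathcal Ah\le-\omega r(1+s_0y/2)\le-\gamma\omega rh.$$
By (S1), $H_s(T)\le\mathcal P_Th(0)\le Ce^{-\gamma\omega rT}$. ∎

### S2. Proofs of Theorems 1 and 2

#### S2.1 Lower bounds

Take two designs in $\Xi$ with $c\ne c'$. Let $P,P'$ be their network laws in the setting of Theorem 2. The sum of the two error probabilities is at least $\int\min(dP,dP')$. We use Chernoff's change of measure, allowing the best $s$ to lie at an endpoint.

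Let $Y=\log(dP'/dP)$ and $R(s)=\sum_{i>j}\rho_s(\mu_{ij},\mu'_{ij})$. The function $R$ is smooth and concave on $(0,1)$. Independence and (S6) give $\tau^{-1}\log Ee^{sY}\to-R(s)$.

Under the tilted law $dP_s\propto e^{sY}dP$, Markov's inequality applied to $e^{\pm\eta Y}$ for small $\eta$ shows that $Y/\tau\to-R'(s)$ in probability. Moreover,
$$\int\min(dP,dP')=Ee^{sY}\cdot E_s\min\{e^{-sY},e^{(1-s)Y}\}.$$
Hence
$$\liminf\tau^{-1}\log\int\min(dP,dP')\ge-\kappa(\mu,\mu')-\max\{-sR'(s),(1-s)R'(s)\}.$$

The last term vanishes at a zero of $R'$. If $R'<0$ throughout, concavity bounds it by $s|R'(1/2)|$ for $s<1/2$, and we let $s\downarrow0$. If $R'>0$ throughout, we let $s\uparrow1$.

Optimizing over the pair proves the lower bound in Theorem 2. Taking every jump size equal to $1-1/T$ gives $\tau=\log T+O(1)$ and proves the lower bound in Theorem 1.

#### S2.2 Maximizing over the unknown parameters

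A union bound over a polynomially large grid would change the exponent. The next lemma avoids this loss.

Consider one dyad with true parameters $(u^*,\alpha)$ depending on $T$, where $u^*\to u_0>0$. Put $\Delta(u,a)=\ell(u,a)-\ell(u^*,\alpha)$. There are two cases.

- **Known jump size:** $\alpha\to1$ and $(\alpha-1)T\le1$. Set $J_0=\{\alpha\}$ and $\tau^*=\tau$.
- **Unknown jump size:** $\alpha\in J_0=[\alpha_0,1]$. Set $\tau^*=\log T$.

In both cases $\tau^*\ge\log T-1$.

In the known case, let $G$ be the whole sample space. In the unknown case, let
$$G=\Big\{\sum_n(u^*+\alpha X_{t_n-})^{-1}\le C_0T\Big\}.$$
Write $\Lambda_t$ for the true intensity. The variable $\exp\{\sum_n\Lambda_{t_n}^{-1}-\int_0^T(e^{1/\Lambda_t}-1)\Lambda_t\,dt\}$ has mean at most one, and the integrand is bounded. Thus $P(G^c)\le e^{-T}$ for large $C_0$.

**Lemma 3.** *For every $u_1>0$, $0<s<1$ and $\eta>0$, there is a neighborhood $I$ of $u_1$ such that, for large $T$,*
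$$E\Big[1_G\sup_{u\in I,\,a\in J_0}e^{s\Delta(u,a)}\Big]\le\exp[-\{\rho_s(u_0,u_1)-\eta\}\tau^*].$$

*Proof. Step 1: rounding and concavity.* Always $\partial_u\ell\ge-T$. Also, $\int_0^TX_t\,dt$ is at most the number of events. In the unknown case, on $G$, for $a\in J_0$ and $u$ in a compact subset of $(0,\infty)$, it follows that
$$\partial_a\ell\ge\sum_n\Big(\frac{X_{t_n-}}{u+aX_{t_n-}}-1\Big)\ge-\sum_n\frac{u}{u+aX_{t_n-}}\ge-CT.$$
So rounding either parameter upward by $O(1/T)$, while keeping $a\in J_0$, lowers $\Delta$ by at most a constant.

For an interval $J\ni\alpha$, put $S_J(u)=\sup_{a\in J}\Delta(u,a)$. Since $\Delta$ is concave and vanishes at the truth,
$$\Delta(u^*+z\delta,a)\le z\,\Delta\{u^*+\delta,\ \alpha+(a-\alpha)/z\},\qquad z\ge1.$$
For $1<\vartheta<1/s$, this implies
$$\sup_{1\le z\le\vartheta}e^{sS_J(u^*+z\delta)}\le e^{sS_J(u^*+\delta)}+e^{s\vartheta S_J(u^*+\delta)}. \tag{S8}$$

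*Step 2: $u_1\ne u_0$.* Take $J=J_0$ and $\delta=(u_1-u_0)/\sqrt\vartheta$. The segment in (S8) eventually contains a fixed neighborhood $I$ of $u_1$. Choose $\vartheta$ so close to one that
$$\rho_{s'}(u_0,u_0+\delta)>\rho_s(u_0,u_1)-\eta/2\quad\text{for } s'\in\{s,s\vartheta\}.$$
In the known case, the two terms in (S8) have expectations $H_{s'}(T)$, and Lemma 1 finishes the proof.

In the unknown case, round $a$ upward to the grid $1-k/T$. The expectation of each term on $G$ is at most $C$ times the sum of $H_{s'}(T)$ over this grid. Fix a small $\zeta>0$.

- At most $T^\zeta+1$ grid points have $r\le T^{\zeta-1}$. At each of them, Lemma 1 gives $H_{s'}(T)\le H_{s'}(T^{1-\zeta})\le CT^{-(1-\zeta)p}$ for any $0<p<\rho_{s'}(u_0,u_0+\delta)$.
- At each other grid point, Lemma 2 gives $H_{s'}(T)\le Ce^{-\gamma T^\zeta}$.

Taking $\zeta$ small and $p$ close to its upper limit proves the claim.

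*Step 3: $u_1=u_0$.* Now $\rho_s(u_0,u_1)=0$. Take $I=(3u_0/4,5u_0/4)$ and $0<\zeta<\eta$. In the known case let $J=J_0$. In the unknown case let
$$J=\{a\in J_0:|\sqrt{1-a}-\sqrt{1-\alpha}|\le T^{\zeta-1/2}\}.$$

For $a\in J_0\setminus J$, round both parameters upward to grids of mesh $1/T$. This changes $\sqrt{1-a}$ by at most $T^{-1/2}$. Since $(a-\alpha)^2/r\ge(\sqrt{1-a}-\sqrt{1-\alpha})^2$, Lemma 2 bounds the contribution of these $a$ by $CT^2e^{-\gamma T^{2\zeta}}$.

Next, for each $u\in[u_0/2,2u_0]$,
$$Ee^{S_J(u)}\le1+\int_JE_{u,a}|\partial_a\ell|\,da\le CT^\zeta. \tag{S9}$$
The first inequality follows by integrating the derivative of the likelihood from $\alpha$. The integral vanishes in the known case. In the unknown case, the score has mean zero and variance
$$E_{u,a}\int_0^T\frac{X_t^2}{u+aX_t}\,dt\le\frac{uT}{a(1-a)},$$
because the expected number of events is at most $uT/(1-a)$. Integrating its square root over $J$ gives (S9).

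For $|u-u^*|\le1/T$, round upward to $u^*+1/T$. Cover the rest of $I$ by $O(\log T)$ segments as in (S8), with $\delta=\pm\vartheta^k/T$ and $\vartheta$ close to one. Each term on the right of (S8) is at most $1+e^{S_J(u^*+\delta)}$. By (S9), the total expectation is $O(T^\zeta\log T)$, which is eventually below $e^{\eta\tau^*}$. ∎

#### S2.3 Upper bounds

The truncation in Theorem 2 changes $\tau$ by less than one and leaves a horizon that tends to infinity. It places us in the known case. Theorem 1 is the unknown case.

It suffices to bound the error along an arbitrary sequence of true parameters. By compactness, we may pass to a subsequence on which $c$ is constant and $\mu\to\mu^0$, with $(c,\mu^0)\in\Xi$.

For each $(c',\mu')\in\Xi$ with $c'\ne c$, choose $s$ such that
$$\sum_{i>j}\rho_s(\mu^0_{ij},\mu'_{ij})\ge\kappa(\Xi)-\eta.$$
Lemma 3 supplies a box $\prod I_{ij}$ around $\mu'$. Finitely many such boxes cover all these alternatives.

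If $\hat c\ne c$, then $\sum_{i>j}\sup_{I_{ij}\times J_0}\Delta_{ij}\ge0$ for one of the boxes. By Markov's inequality and independence of the dyads, this occurs together with $\bigcap G_{ij}$ with probability at most
$$\prod_{i>j}E\Big[1_{G_{ij}}\sup_{I_{ij}\times J_0}e^{s\Delta_{ij}}\Big]\le\exp[-\{\kappa(\Xi)-N^2\eta\}\tau^*].$$
The events $G_{ij}^c$ are empty in the known case and exponentially unlikely in the unknown case. Summing over the boxes and letting $\eta\downarrow0$ completes both proofs. ∎

### S3. Proof of Theorem 3

(a) For distinct $u,u'\le M$, both $\nu$ and $\nu'$ lie in $[-1/2,M-1/2]$. Thus (3.1) gives $1-2M\le\rho_s(u,u')\le1$. Sum over the dyads on which the matrices differ.

(b) Let $D$ be the set of dyads on which $\mu$ and $\mu'$ differ. Call $\{i,i'\}$ *mixed* if $c'_i=c'_{i'}$ but $c_i\ne c_{i'}$. A mixed pair exists, since otherwise $c'$ would refine $c$ with the same number of classes.

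For a mixed pair, $\mu'_{ij}/\mu'_{i'j}$ depends on $j$ only through $c'_j$, whereas the ratios $\mu_{ij}/\mu_{i'j}$ are distinct. Therefore:

(†) Each class of $c'$ contains at most one $j\notin\{i,i'\}$ for which neither $ij$ nor $i'j$ belongs to $D$.

So at least $N-K-2$ other nodes are joined to the pair by a dyad of $D$. Suppose, for a contradiction, that $|D|=N-K-2$. This number is at least four, since $N\ge4K$. For every mixed pair, each dyad of $D$ then has exactly one end in the pair, and the other ends are distinct.

Two disjoint mixed pairs would force $|D|\le2$. Hence all mixed pairs lie in one class of $c'$. Each of the other $K-1$ classes lies within a single community of $c$. The exceptional class therefore contains an entire community $Q$ of $c$, together with a node $i\notin Q$.

Every pair $\{i,j\}$ with $j\in Q$ is mixed. The dyad $ij$ is not in $D$, because it has two ends in this pair. A dyad $jj'$ inside $Q$ is not in $D$, because it has no end in $\{i,j''\}$ for a third node $j''\in Q$. For the pair $\{i,j\}$, the nodes of $Q\setminus\{j\}$ now violate (†). Thus $|D|\ge N-K-1$.

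(c) Suppose node $i$ moves to community $l$. Keep the other rows of $\lambda$ and set
$$\lambda'_{ik}=\lambda_{ik}\min\{\lambda_{jc_i}/\lambda_{jl}:c_j=k,\ j\ne i\},\qquad k=1,\dots,K.$$
Only dyads at $i$ change. They satisfy $\mu'_{ij}=\lambda'_{ic_j}\lambda_{jl}\le\mu_{ij}$, with equality at a minimizer in each of the $K$ communities. Hence $d(\mu,\mu')\le N-1-K$.

The map $\lambda\mapsto\lambda'$ multiplies the entries of row $i$ by positive factors that do not depend on that row. By Fubini's theorem, preimages of null sets are null. So both designs are generic for almost every $\lambda$. The same argument gives the linear independence noted after the theorem. ∎

### S4. Proof of Theorem 4

The sum of the errors is at least the overlap $\int\min(dP,dP')$ of the two laws of the count matrix. The overlap of product laws is at least the product of the overlaps. It therefore suffices to treat one dyad with rates $u<u'$.

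Let $n$ be the count at rate $u$. The count at rate $u'$ is distributed as $n+Y$, where $Y$ is an independent count at rate $u'-u$.

*Step 1: one family.* The total size of a family has the Borel law $\pi_k=e^{-\alpha k}(\alpha k)^{k-1}/k!$. This sequence is decreasing, since $\pi_{k+1}/\pi_k=\alpha e^{-\alpha}(1+1/k)^{k-1}<1$. Stirling's formula and $0\le1-\alpha\le B/T$ give
$$\pi_k\le Ck^{-3/2}\ \text{ for all }k,\qquad \pi_k\ge\gamma k^{-3/2}\ \text{ for }k\le2T^2.$$

A single family corresponds to $X_0=1$ and zero background rate. The calculation behind (S4), with $h=1$, gives $Ee^{-X_t}=e^{-q_t}$, where $q_0=1$ and
$$\dot q=\alpha(1-e^{-q})-q\le-q^2/3.$$
The probability of an event after age $t$ is therefore $1-Ee^{-\alpha X_t}\le q_t\le3/t$.

*Step 2: small shifts of $n$.* For $0<\theta<1$, call a family *large* if its total size is at least $\theta T^2$. For large $T$, this has probability $\pi\ge\gamma/(\sqrt\theta\,T)$, where $\gamma$ does not depend on $\theta$.

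Select the first large family that starts before $T/2$. It exists except with probability $e^{-u\pi T/2}$, and it is unfinished at $T$ with probability at most $6/(\pi T)$. Fix $\theta$ so small that these bounds sum to at most $1/8$.

Let $Z$ be the total size of the selected family, using an independent copy if there is none. Let $n_0$ be the count from all other families. Then $Z$ is independent of $n_0$, and $P(n\ne Z+n_0)\le1/8$.

The mass function of $Z$ is decreasing on its support and bounded by $C/(\theta T^2)$. Hence the total variation distance between $Z$ and $Z+y$ is at most $Cy/(\theta T^2)$ for integers $y\ge0$. So there is $\theta_1>0$ such that the distance between $n$ and $n+y$ is at most $1/2$ whenever $y\le\theta_1T^2$.

*Step 3: $Y$ can be small.* Among the families contributing to $Y$, the number with total size above $\theta_2T^2$ is Poisson with mean at most $C/\sqrt{\theta_2}$. The remaining families are independent of these, and their expected total size is at most $C\sqrt{\theta_2}\,T^2$. Fix $\theta_2$ so that this is at most $\theta_1T^2/2$. Markov's inequality gives
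$$P(Y\le\theta_1T^2)\ge\tfrac12e^{-C/\sqrt{\theta_2}}.$$
Conditional on this event, the law of $n+Y$ is within total variation distance $1/2$ of the law of $n$. The overlap is thus at least $\tfrac14e^{-C/\sqrt{\theta_2}}$. ∎

## References

Arastuie, M., S. Paul, and K. Xu (2020). CHIP: a Hawkes process model for continuous-time networks with scalable and consistent estimation. *Advances in Neural Information Processing Systems 33*, 16983–16996.

Dreveton, M., E. Liu, M. Grossglauser, and P. Thiran (2025). Optimal graph clustering without edge density signals. *Advances in Neural Information Processing Systems 38*.

Hawkes, A. G. and D. Oakes (1974). A cluster process representation of a self-exciting process. *Journal of Applied Probability 11*, 493–503.

Herrera-Marín, M. (2026). Learning the exogenous rate but not the distance to criticality in nearly unstable heavy-tailed Hawkes processes. *arXiv:2609.38268*.

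Jaisson, T. and M. Rosenbaum (2015). Limit theorems for nearly unstable Hawkes processes. *The Annals of Applied Probability 25*, 600–631.

Kammerer, N. B. and W. Stummer (2020). Some dissimilarity measures of branching processes and optimal decision making in the presence of potential pandemics. *Entropy 22*, 874.

Linkerhägner, J., M. Bortolasi, L. Baldassari, M. V. de Hoop, and I. Dokmanić (2026). On minimal observation time for recovering latent Hawkes networks. *arXiv:2605.08400*.

Overbeck, L. (1998). Estimation for continuous branching processes. *Scandinavian Journal of Statistics 25*, 111–126.

Sengupta, S. and Y. Chen (2018). A block model for node popularity in networks with community structure. *Journal of the Royal Statistical Society: Series B 80*, 365–386.

Shi, H. and W. Dai. A community Hawkes model for continuous-time networks with interaction heterogeneity. *Statistica Sinica*, doi:10.5705/ss.202022.0353.

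Wei, C. Z. and J. Winnicki (1990). Estimation of the means in the branching process with immigration. *The Annals of Statistics 18*, 1757–1773.

Yor, M. and M. Zani (2001). Large deviations for the Bessel clock. *Bernoulli 7*, 351–362.

Zhang, A. Y. and H. H. Zhou (2016). Minimax rates of community detection in stochastic block models. *The Annals of Statistics 44*, 2252–2280.

Zhao, L., H. Soliman, K. S. Xu, and S. Paul (2025). Spectral clustering for dependent community Hawkes process models of temporal networks. *arXiv:2505.21845*.

Zhao, S. and Q. Liu (2011). Large deviations in testing squared radial Ornstein-Uhleneck model. *Journal of Probability and Statistics 2011*, 741701.
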